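\documentclass[runningheads,envcountsame]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\spnewtheorem{fact}[theorem]{Fact}{\bfseries}{\itshape}
\newenvironment{proofqed}{\begin{proof}}{\qed\end{proof}}
\newcommand{\FO}{\mathsf{FO}}
\newcommand{\SAT}{\mathsf{SAT}}
\newcommand{\FSAT}{\mathsf{FSAT}}
\newcommand{\BPCP}{\mathsf{BPCP}}
\newcommand{\cst}{\mathop{\mathsf{cst}}}
\newcommand{\st}{\mathsf{at}}
\newcommand{\Rows}{\mathcal V}
\newcommand{\Sys}{\mathcal S}
\newcommand{\Nat}{\mathbb N}
\newcommand{\GF}{\mathbb F_2}
\newcommand{\nimp}{\nrightarrow}
\renewcommand{\phi}{\varphi}

\title{Trakhtenbrot's Theorem for Exclusive Or}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Finite Satisfiability by Signature, Connectives, and Variables}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study finite first-order satisfiability (FSAT) when the logical symbols are restricted together with the signature. Kirst and Larchey-Wendling mechanised the undecidability of FSAT for every signature with an at least binary relation, or with a unary relation and an at least binary function. We show that, for each of these signatures, FSAT stays undecidable for equality-free sentences with three variables whose only connective is exclusive or and whose only quantifier is $\forall$ (or $\exists$). With unboundedly many variables and both quantifiers, it stays undecidable for prenex sentences whose matrix is a single exclusive or of atoms. We then determine, for every effectively given signature, finite set of Boolean connectives, non-empty set of the quantifiers $\forall,\exists$, and number of variables, with or without equality, whether FSAT is decidable. Unrestricted satisfiability has the same boundary. The proofs are classical and have not been mechanised.
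\end{abstract}

\section{Introduction}

Since first-order logic was found to be undecidable, much effort has gone into locating the features responsible for this~\cite{BGG}. For finite models the starting point is Trakhtenbrot's theorem~\cite{Tra} that finite satisfiability ($\FSAT$) is undecidable.

Regarding the non-logical symbols, Kirst and Larchey-Wendling~\cite{KL20,KL22} gave a mechanised classification. Their main theorem reduces the binary Post correspondence problem ($\BPCP$) to $\FSAT$ over any signature that contains an at least binary relation symbol, or a unary relation symbol and an at least binary function symbol. The reduction uses all connectives, both quantifiers, and no fixed bound on the variables.

Regarding the logical symbols, two kinds of refinement are known. Hostert, Dudenhefner, and Kirst~\cite{HDK} obtain undecidability for one binary relation with only $\forall$, $\to$, and $\bot$. Nakamura~\cite{Nak} obtains it for one binary relation with three variables. Rybakov~\cite{Ryb} proves recursive inseparability in this language, even against finite simple graphs, and also treats the validity of positive formulas. With suitable function symbols, results of Gurevich lower the number of variables to two, and to one if equality is present~\cite{Gur76,BGG}.

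The connectives in all these results become functionally complete once the truth constants are added. This leaves out the affine connectives, such as exclusive or ($\oplus$), which cannot express conjunction even with the help of constants. Affine satisfiability is in polynomial time for propositional logic~\cite{Lew} and for the modal logics K and KD~\cite{HSS}. We show that in first-order logic, $\oplus$ alone is as hard as all connectives together, and that it needs no additional symbol or variable.

The usual reductions write a conjunction of axioms, each relativised to some part of the model, and neither step is available with $\oplus$. Our replacement is the observation that one can conjoin a formula with the statement that another formula \emph{does not depend} on a variable. Its closest ancestor known to us is Tarski's definition of conjunction from equivalence, which quantifies over truth functions~\cite{Tar}. Such statements compare rows of the adjacency matrix of a relation, and we carry out all computations on these rows.

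This paper makes three contributions:
\begin{itemize}
\item for every signature in the theorem of Kirst and Larchey-Wendling, we reduce $\BPCP$ to $\FSAT$ for equality-free sentences with only $\oplus$, one quantifier, and three variables (Corollary~\ref{cor:xor});
\item for the same signatures, we reduce $\BPCP$ to $\FSAT$ for equality-free sentences $\exists^*\forall^*\exists^*\forall^*\exists^*\,(A_1\oplus\dots\oplus A_l)$ with atoms $A_i$ (Theorem~\ref{thm:clause});
\item we classify finite and unrestricted satisfiability by signature, connectives, quantifiers, number of variables, and the presence of equality (Theorem~\ref{thm:main}).
\end{itemize}
The new part of the classification is the affine case. For functionally complete connectives it agrees with the results above, and its decidable side is assembled from known theorems.

Section~\ref{sec:prelim} fixes the fragments and the seed problems, and Section~\ref{sec:conj} develops the substitute for conjunction. We prove undecidability for three custom signatures in Section~\ref{sec:custom} and for single clauses in Section~\ref{sec:clause}. The passage to arbitrary signatures (Section~\ref{sec:sig}) and the decidable cases (Section~\ref{sec:dec}) lead to the classification (Section~\ref{sec:class}). Section~\ref{sec:disc} lists what remains open.

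\section{First-Order Satisfiability with Restricted Syntax}\label{sec:prelim}

We work in classical mathematics, and all domains are non-empty. Two formulas are \emph{equivalent} if they agree in all structures under all assignments.

\subsection{Fragments}

A signature $\Sigma=(\mathcal F;\mathcal P)$ consists of decidable sets of function and relation symbols with computable arities, shown as superscripts. Let $B$ be a finite set of Boolean functions, let $\emptyset\ne Q\subseteq\{\forall,\exists\}$, and let $1\le k\le\infty$. We write $\FO^k(\Sigma,B,Q)$ for the set of equality-free $\Sigma$-sentences with connectives from $B$, quantifiers from $Q$, and at most $k$ variables. A variable may be quantified several times. In $\FO^k_=(\Sigma,B,Q)$, equations are allowed as atoms.

\begin{definition}
The set $B$ is \emph{weak} if all $b\in B$ satisfy $b(1,\dots,1)=1$, or all are monotone, or all depend on at most one argument. It is \emph{self-dual} if all $b\in B$ satisfy $b(\neg p_1,\dots,\neg p_l)=\neg b(p_1,\dots,p_l)$.
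\end{definition}

We write $p\nimp q$ for $p\land\neg q$. The next fact is read off Post's lattice~\cite{Post} (see also~\cite{HSS}): the clones in question are $\mathrm L$, $\mathrm L_0$, and those containing $\mathrm S_1$.

\begin{fact}\label{fact:post}
If $B$ is neither weak nor self-dual, then $\oplus$ or $\nimp$ is a composition of members of $B$.
\end{fact}

\subsection{Conservative Classes and Seed Problems}

\begin{definition}
A class $\mathcal C$ of sentences is
\begin{itemize}
\item \emph{decidable} if both satisfiability ($\SAT$) and $\FSAT$ are decidable on $\mathcal C$;
\item \emph{conservative} if for all disjoint enumerable sets $X,Y\subseteq\Nat$ there is a computable map $e\mapsto\phi_e\in\mathcal C$ such that $\phi_e$ has a finite model iff $e\in X$, and $\phi_e$ has no model iff $e\in Y$.
\end{itemize}
\end{definition}

Taking $X=\BPCP$ and $Y=\emptyset$ shows that $\BPCP$ many-one reduces to $\FSAT$ on any conservative class. Likewise, $\SAT$ is undecidable on it, and its finitely satisfiable and unsatisfiable members are recursively inseparable. Such a class is a conservative reduction class in the sense of~\cite{BGG}.

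We use two seed problems. A \emph{two-counter machine} has finitely many states, and each state has one of the following instructions: increment counter $i$ and go to $q'$; if counter $i$ is zero go to $q''$, otherwise decrement it and go to $q'$; accept; reject. It starts in state $0$ with both counters zero.

\begin{fact}[Minsky~\cite{Min}]\label{fact:minsky}
For disjoint enumerable $X,Y$, one can compute from $e$ a two-counter machine that accepts iff $e\in X$ and rejects iff $e\in Y$.
\end{fact}

An instance $I$ of the \emph{word problem} consists of pairs $(\sigma_j,\tau_j)$, $0\le j\le n$, of non-empty words over $\{1,\dots,m\}$. A \emph{countermodel} is a semigroup $S$ with elements $s_1,\dots,s_m$, interpreting the letters, in which $\sigma_j=\tau_j$ for $j\ge1$ and $\sigma_0\ne\tau_0$. We write $S^1$ for $S$ with an identity adjoined, and put $s_0:=1$.

\begin{fact}\label{fact:word}
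For disjoint enumerable $X,Y$, one can compute from $e$ an instance that has a finite countermodel iff $e\in X$ and has no countermodel iff $e\in Y$.
\end{fact}

\begin{proofqed}
The instances with a finite countermodel and those with no countermodel form two enumerable sets. They are effectively inseparable by results of Gurevich and of Gurevich and Lewis~\cite{Gur66,GL}. By Smullyan's theorem~\cite{Smu}, every disjoint pair of enumerable sets is the preimage of such a pair under a computable function.
\end{proofqed}

\subsection{Rows}

We identify the truth values with the field $\GF$. For a set $D$, let $\Rows(D)$ be the vector space $\GF^D$ modulo the constant functions. It is finite if $D$ is. In a structure with domain $D$, the \emph{row} of a formula $\alpha(x,z)$ at $d$ is the class in $\Rows(D)$ of the function $d'\mapsto\alpha(d,d')$. We fix the variable $z$ and abbreviate
\[\cst\alpha\ :=\ (\forall z.\,\alpha)\lor(\forall z.\,\neg\alpha).\]
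Thus $\cst(\alpha(x,z)\oplus\alpha'(y,z))$ says that the row of $\alpha$ at $x$ equals the row of $\alpha'$ at~$y$.

\section{Recovering Conjunction from Exclusive Or}\label{sec:conj}

All translations in this section are computable, and none of them introduces a variable other than $z$.

\begin{lemma}\label{lem:key}
If $z$ is not free in $\psi$, then $\psi\land\cst\alpha$ is equivalent to each of
\[\forall z\,\bigl(\psi\oplus\alpha\oplus\forall z\,\alpha\bigr)
\qquad\text{and}\qquad
\exists z\,\bigl(\psi\oplus\alpha\oplus\exists z\,\alpha\bigr)\ \oplus\ \exists z\,\bigl(\alpha\oplus\exists z\,\alpha\bigr).\]
\end{lemma}

\begin{proofqed}
Fix an assignment. If $\alpha$ is constant in $z$, then $\alpha\oplus\forall z\,\alpha$ and $\alpha\oplus\exists z\,\alpha$ vanish for all $z$, so both formulas have the value of $\psi$. Otherwise each of the three bracketed formulas takes both values as $z$ varies. Then the first formula has value $0$ and the second has value $1\oplus1=0$.
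\end{proofqed}

\begin{lemma}\label{lem:bool}
Let $\beta$ be a Boolean combination of $\cst\alpha_1,\dots,\cst\alpha_l$, let $z$ not be free in $\psi$, and let $\nabla\in\{\forall,\exists\}$. Then $\psi\land\beta$ is equivalent to a formula without free $z$ that is built from $\psi,\alpha_1,\dots,\alpha_l$ by $\oplus$ and $\nabla z$.
\end{lemma}

\begin{proofqed}
Write $\beta$ with $\neg$ and $\land$, and argue by induction on $\beta$ for all $\psi$ at once. The base case is Lemma~\ref{lem:key}. The formula $\psi\land\neg\beta$ is equivalent to $\psi\oplus(\psi\land\beta)$. For $\psi\land(\beta\land\beta')$, first translate $\psi\land\beta$ to some $\psi'$, and then translate $\psi'\land\beta'$.
\end{proofqed}

\begin{definition}
A \emph{parity formula} is built from atoms and $\top$ by $\oplus$, $\forall$, and $\exists$. A \emph{test} is a Boolean combination of formulas $\cst\alpha$ where $\alpha$ is a parity formula.
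\end{definition}

\begin{corollary}\label{cor:closure}
Let $\beta$ be a test.
\begin{enumerate}
\item If $\psi$ is a parity formula without free $z$, then $\psi\land\beta$ is equivalent to a parity formula without free $z$. In particular, so is $\beta$.
\item For every variable $v\ne z$, both $\exists v.\,\beta$ and $\forall v.\,\beta$ are equivalent to tests.
\end{enumerate}
\end{corollary}

\begin{proofqed}
Item~1 is Lemma~\ref{lem:bool}, with $\psi=\top$ for the last claim. For item~2, take the parity formula for $\beta$ and exchange $v$ and $z$ throughout, obtaining $\beta'$. Then $\cst\beta'$ says that $\beta$ is constant in $v$, so $\exists v.\,\beta$ is equivalent to $\beta\lor\neg\cst\beta'$. The universal case follows by negation.
\end{proofqed}

From now on we also call a formula a test or a parity formula if this corollary provides an equivalent one. Parity formulas are closed under permuting the variables, and tests are closed under permutations that fix $z$.

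It remains to remove $\top$ and one quantifier. Following an idea of Lewis~\cite{Lew}, we replace $\top$ by a sentence that is forced to be true.

\begin{lemma}\label{lem:single}
Let $\circ\in\{\oplus,\nimp\}$ and $\nabla\in\{\forall,\exists\}$. Let $t=\nabla z.\,A$ be a sentence with $A$ atomic, and let the sentence $\phi$ be a test. Then $t\land\phi$ is equivalent to a sentence whose only connective is $\circ$ and whose only quantifier is $\nabla$.
\end{lemma}

\begin{proofqed}
For $\oplus$, write $\phi$ as a Boolean combination of formulas $\cst\alpha_i$. In each $\alpha_i$, express the other quantifier as $\top\oplus\nabla v\,(\top\oplus\cdots)$, and then replace $\top$ by $t$. This does not change the value of $\phi$ when $t$ is true, so it never changes the value of $t\land\phi$. Now apply Lemma~\ref{lem:bool} with $\psi=t$. The result does not depend on its free variables, and we bind them by $\nabla$.

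For $\nimp$, replace $\top$ by $t$ and write $\phi$ with $\neg$, $\land$, and $\nabla$. In $t\land\phi$, replace each $\neg\chi$ by $t\nimp\chi$, and then each $\chi\land\chi'$ by $\chi\nimp(\chi\nimp\chi')$.
\end{proofqed}

\section{Trakhtenbrot's Theorem for Three Custom Signatures}\label{sec:custom}

We consider the following signatures, indexed by the number of variables they need:
\[\Sigma_1:=(\{f^1,g^1\};\emptyset),\qquad
\Sigma_2:=(\{f^1\};\{R^2\}),\qquad
\Sigma_3:=(\emptyset;\{R^2\}).\]
Inside terms, $f^i$ denotes $i$-fold application.

\begin{theorem}\label{thm:custom}
For $\circ\in\{\oplus,\nimp\}$ and $\nabla\in\{\forall,\exists\}$, the classes
\[\FO^1_=(\Sigma_1,\{\circ\},\{\nabla\}),\qquad
\FO^2(\Sigma_2,\{\circ\},\{\nabla\}),\qquad
\FO^3(\Sigma_3,\{\circ\},\{\nabla\})\]
are conservative.
\end{theorem}

\begin{proofqed}
For $\Sigma_1$, combine Fact~\ref{fact:word} with Lemma~\ref{lem:one} below, and apply Lemma~\ref{lem:single} with $t:=\nabla z.\,z=z$.

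For $\Sigma_2$ and $\Sigma_3$, combine Fact~\ref{fact:minsky} with Lemma~\ref{lem:reg} and with Lemma~\ref{lem:two} or~\ref{lem:three}. This gives tests $\phi_e$ with the required satisfiability properties. Moreover, if $\phi_e$ has a (finite) model, then it has a (finite) model in which $R$ is irreflexive. Replace every atom $A$ by $\top\oplus A$. The new sentence is a test, and its models are those of $\phi_e$ with $R$ complemented. Hence conjoining $t:=\nabla z.\,R(z,z)$ affects neither satisfiability nor finite satisfiability, and Lemma~\ref{lem:single} applies.
\end{proofqed}

\subsection{From Counter Machines to Register Systems}

\begin{definition}
A \emph{register system} $\Sys$ has registers $u_1,\dots,u_m$, $m\ge1$, and two conditions $\iota$ and $\theta$. These are Boolean combinations of equations between the terms $u_i$, $Tu_i$, $u_i'$, $Tu_i'$, and $\iota$ has no primed terms. A \emph{solution} consists of a set $V$, a map $T:V\to V$, and a set $K\subseteq V^m$ such that some $p\in K$ satisfies $\iota(p)$, and for every $p\in K$ there is $p'\in K$ with $\theta(p,p')$. It is \emph{finite} if $V$ is.
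\end{definition}

Simulating counters by iterating a unary function is classical~\cite{Gur76,BGG}. Here $T$ has no inverse and cannot be required to be injective. We use Floyd's cycle detection~\cite[Sect.~3.1]{Knu} to keep the zero tests correct.

\begin{lemma}\label{lem:reg}
From a two-counter machine one can compute a register system that has a finite solution iff the machine accepts, and has no solution iff it rejects.
\end{lemma}

\begin{proofqed}
The registers are $a_1,b_1,a_2,b_2,s,h,g$, and one register $c_q$ for each state $q$. Let $\st_q$ say that $c_q=s$ and that $c_r\ne s$ for all states $r\ne q$, and let $\st'_q$ be its primed version. Put
\[\iota:=\st_0\land(a_1=b_1=a_2=b_2=s=h),\qquad\theta:=\textstyle\bigvee_q(\st_q\land\theta_q).\]
Here $\theta_q$ is true if $q$ accepts and false if $q$ rejects. For any other $q$ it requires
\[s'=Ts,\qquad g=Th,\qquad h'=Tg,\qquad s'\ne h',\]
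together with the effect of the instruction:
\begin{itemize}
\item for an increment, $a_i'=Ta_i$ and $\st'_{q'}$;
\item for a conditional decrement, $\st'_{q''}$ if $a_i=b_i$, and otherwise $b_i'=Tb_i$ and $\st'_{q'}$.
\end{itemize}
In each case, those of $a_1,b_1,a_2,b_2$ that are not updated keep their values.

Suppose there is a solution. Choose $p^0,p^1,\ldots\in K$ with $\iota(p^0)$ and $\theta(p^t,p^{t+1})$. Let $v_0$ be the value of $s$ in $p^0$, and $v_j:=T^jv_0$. We claim that if the machine performs at least $t$ steps, reaching state $q$ after $I_i$ increments and $J_i$ decrements of counter $i$, then $v_j\ne v_{2j}$ for $1\le j\le t$, and $p^t$ satisfies
\begin{equation}\label{eq:inv}
\st_q,\qquad s=v_t,\qquad h=v_{2t},\qquad a_i=v_{I_i},\qquad b_i=v_{J_i}.
\end{equation}
This is clear for $t=0$. Assume it for $t$. Then $v_0,\dots,v_t$ are distinct. Indeed, if $v_j=v_l$ with $j<l\le t$, the sequence has period $l-j$ from $j$ on. The interval $(j,l]$ contains a multiple $j'$ of $l-j$, and $v_{j'}=v_{2j'}$, a contradiction. As $I_i,J_i\le t$, the equation $a_i=b_i$ therefore holds in $p^t$ iff counter $i$ is zero. The conditions $\st_q$ are mutually exclusive, so $\theta$ yields the claim for $t+1$.

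It follows that the machine does not reject. If $V$ is finite, it cannot run forever either, so it accepts.

Conversely, suppose the machine does not reject. Take $V=\Nat$ with the successor function. Define $p^t$ by~\eqref{eq:inv} with $v_j=j$, $g=2t+1$, $c_q=t$, and $c_r=t+1$ for $r\ne q$. These tuples form a solution, where an accepting tuple is its own successor. If the machine accepts after $t_0$ steps, we can cut $V$ down to $\{0,\dots,2t_0+1\}$ and let $T$ fix the last element.
\end{proofqed}

\subsection{Two Variables and a Unary Function}

Here and below, a statement with ``(finite)'' is meant both with and without that word.

\begin{lemma}\label{lem:two}
From a register system $\Sys$ one can compute an equality-free $\Sigma_2$-sentence $\phi$ in the variables $x,z$ that is a test and has the following properties. If $\phi$ has a (finite) model, then $\Sys$ has a (finite) solution. If $\Sys$ has a (finite) solution, then $\phi$ has a (finite) model with $R$ irreflexive.
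\end{lemma}

\begin{proofqed}
For $j\in\{0,1\}$, we represent the term $T^ju_i$ by the atom $R(f^ix,f^jz)$, and $T^ju_i'$ by $R(f^{m+1+i}x,f^jz)$. An equation between terms represented by $\alpha$ and $\alpha'$ is translated to $\cst(\alpha\oplus\alpha')$. This turns $\iota$ and $\theta$ into tests $\iota^*$ and $\theta^*$. Put
\begin{align*}
M(x)&:=\cst R(x,z)\land\neg\cst R(fx,z),\\
\phi&:=\bigl(\exists x.\,M(x)\land\iota^*\bigr)\land\bigl(\forall x.\,M(x)\to M(f^{m+1}x)\land\theta^*\bigr).
\end{align*}
By Corollary~\ref{cor:closure}, $\phi$ is a test.

Given a model with domain $D$, let $V:=\Rows(D)$ and let $r(d)$ be the row of $R$ at $d$. The linear map $w\mapsto w\circ f$ on $\GF^D$ preserves constant functions, so it induces a map $T:V\to V$. The row of $R(f^ix,f^jz)$ at $d$ is $T^jr(f^id)$. Hence the tuples $(r(fd),\dots,r(f^md))$ with $M(d)$ form a solution.

Given a solution $(V,T,K)$, choose a $\theta$-successor $p^+\in K$ for each $p\in K$. The domain is the disjoint union of $K\times\{0,\dots,m\}$ and the power set of $V$. Define
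\[f(p,i):=(p,i+1)\ \ (i<m),\qquad f(p,m):=(p^+,0),\qquad f(W):=T^{-1}(W)\ \ (W\subseteq V).\]
Let $R$ consist of the pairs $((p,i),W)$ with $i\ge1$ and $p_i\in W$. It is irreflexive. For $i\ge1$, the atom $R((p,i),f^jz)$ holds iff $z$ is a subset of $V$ containing $T^jp_i$. So it is false at $z=\emptyset$ and is not constant. Looking at $\emptyset$ and at singletons, we see that the sum of two such atoms is constant iff the two values in $V$ are equal. The elements $(p,0)$ and $W$ have no $R$-successors. Hence $M$ holds exactly at the elements $(p,0)$, and there $\iota^*$ and $\theta^*$ express $\iota(p)$ and $\theta(p,p^+)$.
\end{proofqed}

\subsection{Three Variables and a Binary Relation}

Without function symbols, we let each element carry several rows, given by different formulas. Tests then form a two-variable logic with several equivalence relations, a known source of undecidability~\cite{KO}. What has to be shown is that enough independent rows can be defined from $R$ by parity formulas.

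\begin{lemma}\label{lem:three}
From a register system $\Sys$ one can compute an equality-free $\Sigma_3$-sentence $\phi$ in the variables $x,y,z$ that is a test and has the following properties. If $\phi$ has a (finite) model, then $\Sys$ has a (finite) solution. If $\Sys$ has a (finite) solution, then $\phi$ has a (finite) model with $R$ symmetric and irreflexive.
\end{lemma}

\begin{proofqed}
If $L(x)$ is a test, then $R(x,y)\land L(y)$ is a parity formula by Corollary~\ref{cor:closure}. Permuting variables, so are $R(x,z)\land L(z)$ and $R(y,z)\land L(z)$. In particular,
\[\Diamond L\,(x):=\neg\cst\bigl(R(x,z)\land L(z)\bigr)\]
is a test. Put $n:=2m$. We define the following tests, each from the preceding ones:
\begin{align*}
\mathit{Tw}(x,y)&:=\cst\bigl(R(x,z)\oplus R(y,z)\bigr), &
\mathit{Lf}(x)&:=\exists y.\,\cst\bigl(R(x,z)\oplus\mathit{Tw}(y,z)\bigr),\\
H&:=\Diamond\mathit{Lf}, &
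C&:=\Diamond H\land\neg\mathit{Lf},\\
N&:=\Diamond C\land\neg C\land\neg H, &
C_0&:=C\land\neg\Diamond N,\\
C_{j+1}&:=C\land\Diamond C_j\land\textstyle\bigwedge_{i<j}\neg C_i, &
L_j&:=N\land\Diamond C_j,
\end{align*}
with indices up to $n+2$, and for $1\le i\le n$
\[A_i(x,y):=L_{n+1}(y)\land\cst\bigl((R(x,z)\land L_i(z))\oplus(R(y,z)\land L_i(z))\bigr).\]
We represent the terms $u_i$, $Tu_i$, $u_i'$, $Tu_i'$ by the parity formulas $A_i(x,z)$, $A_{m+i}(x,z)$, $A_i(y,z)$, $A_{m+i}(y,z)$, and translate equations as in Lemma~\ref{lem:two}. Let $\iota^*$, $\theta^*$, $\gamma^*$ be the translations of $\iota$, $\theta$, and
\[\gamma:=\textstyle\bigwedge_{i,j\le m}(u_i=u_j'\to Tu_i=Tu_j').\]
With $L:=L_{n+2}$, let $\phi$ be the conjunction of
\[\exists x.\,L(x)\land\iota^*,\qquad
\forall x.\,L(x)\to\exists y.\,L(y)\land\theta^*,\qquad
\forall xy.\,L(x)\land L(y)\to\gamma^*.\]
It is a test by Corollary~\ref{cor:closure}.

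Given any model with domain $D$, let $V:=\Rows(D)$ and let $r_i(d)$ be the row of $A_i$ at $d$. By the third conjunct there is a map $T:V\to V$ with $Tr_i(d)=r_{m+i}(d)$ whenever $L(d)$ and $i\le m$. By the other two, the tuples $(r_1(d),\dots,r_m(d))$ with $L(d)$ form a solution.

Conversely, let $(V,T,K)$ be a solution, and put $p_{m+i}:=Tp_i$ for $p\in K$. We build a simple graph. It has pairwise disjoint, non-empty \emph{layers}
\[D_i:=V\times\{i\}\quad(1\le i\le n),\qquad D_{n+1}:=V,\qquad D_{n+2}:=K,\]
and further vertices $o,\ell,h,c_0,\dots,c_{n+2}$. The edges are as follows:
\begin{itemize}
\item for $1\le i\le n$, each $v\in V$ is joined to $(v,i)$, and each $p\in K$ to $(p_i,i)$;
\item $c_0,\dots,c_{n+2}$ form a path, and for $j\ge1$, $c_j$ is joined to all of $D_j$;
\item $h$ is joined to $\ell$ and to all $c_j$.
\end{itemize}
The vertex $o$ is isolated. Evaluating at $z=o$ shows that $\Diamond L'(x)$ says that $x$ has a neighbour in $L'$, and that $\mathit{Tw}(x,y)$ says that $x$ and $y$ are \emph{twins}, that is, have the same neighbours.

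Thus $\mathit{Lf}(x)$ says that the neighbourhood of $x$, or its complement, is a twin class. The complement contains $x$ and $o$. If it were a twin class, then $x$ would be isolated and all vertices would be twins, which is false. The neighbourhood $\{h\}$ of $\ell$ is a twin class, and the empty neighbourhood of $o$ is not. Every other vertex has two neighbours that are not twins. Indeed, $h$ and the $c_j$ lie on triangles, and adjacent vertices are not twins. A vertex of $D_j$ is adjacent to $c_j$ and to a vertex in some layer, and only the former is adjacent to $h$. So $\mathit{Lf}$ defines $\{\ell\}$.

It follows in turn that $H$ defines $\{h\}$, $C$ defines the path, $N$ defines the union of the layers, $C_j$ defines $\{c_j\}$, and $L_j$ defines $D_j$. For $p\in K$, the formula $A_i(p,y)$ then says that $y\in D_{n+1}$ has the same neighbours in $D_i$ as $p$, that is, $y=p_i$. In particular $A_i(p,o)$ is false. So for $p,p'\in K$, the test $\cst(A_i(p,z)\oplus A_j(p',z))$ holds iff $p_i=p'_j$. Hence $\iota^*$, $\theta^*$, $\gamma^*$ have their intended meaning on $K$, and the graph satisfies $\phi$. It is finite if $V$ is.
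\end{proofqed}

As tests are parity formulas, this also shows that Rybakov's inseparability theorem for finite simple graphs and three variables~\cite{Ryb} holds with $\oplus$ and $\top$ as the only connectives.

\subsection{One Variable and Interpreted Equality}

With $z$ as the only variable, a test can say that an equation holds everywhere or nowhere. To exclude the second case, we make the equation a consequence of another one, which is required to be non-constant.

\begin{lemma}\label{lem:one}
From an instance $I$ of the word problem one can compute a $\Sigma_1$-sentence $\phi$ with equality, in the single variable $z$, that is a test and has a (finite) model iff $I$ has a (finite) countermodel.
\end{lemma}

\begin{proofqed}
We may assume that $\sigma_j$ and $\tau_j$ begin with different letters for $j\ge1$, by replacing $\sigma_j=\tau_j$ with $\sigma_j=c$ and $c=\tau_j$ for a new letter $c$. For a word $\sigma=i_1\cdots i_l$, define the terms
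\[\check\sigma:=f^{i_1}g\,f^{i_2}g\cdots f^{i_l}g\,z\qquad\text{and}\qquad\hat\sigma:=g\,\check\sigma,\]
and put
\[\phi:=\neg\cst(\hat\sigma_0=\hat\tau_0)\land\bigwedge_{j=1}^n\bigl(\cst(\hat\sigma_j=\hat\tau_j)\land\neg\cst(\check\sigma_j=\check\tau_j)\bigr).\]

Consider a model with domain $D$ and let $j\ge1$. The equation $\check\sigma_j=\check\tau_j$ holds at some element. So $\hat\sigma_j=\hat\tau_j$ holds there, and hence everywhere. The equation $\hat\sigma_0=\hat\tau_0$ fails somewhere. The maps $g\circ f^i$ for $1\le i\le m$, restricted to the image $g(D)$, therefore generate a countermodel under composition. It is finite if $D$ is.

Given a countermodel $S$, take the domain $(S^1\times\mathbb Z_{m+1})\cup\{*\}$. Let $f$ and $g$ fix $*$, and put $f(s,i):=(s,i+1)$ and $g(s,i):=(s_is,0)$. All equations hold at $*$. At any other element $d$ we have $g(d)=(s,0)$ for some $s$. There $\hat\sigma$ has the value $(\sigma s,0)$, and the second component of $\check\sigma$ is the first letter of $\sigma$. So for $j\ge1$, the equation $\hat\sigma_j=\hat\tau_j$ holds everywhere and $\check\sigma_j=\check\tau_j$ holds only at $*$. Finally, $\hat\sigma_0=\hat\tau_0$ fails at $(1,0)$.
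\end{proofqed}

\section{Compressing Axioms to a Single Clause}\label{sec:clause}

The sentences above nest quantifiers below $\oplus$, and the usual prenexing introduces other connectives. Prenex sentences therefore need a separate argument. A \emph{parity clause} is a prenex sentence whose matrix is $A_1\oplus\dots\oplus A_l$, with equality-free atoms $A_i$.

\begin{theorem}\label{thm:clause3}
The parity clauses over $\Sigma_3$ with prefix in $\exists^*\forall^*\exists^*\forall^*\exists^*$ form a conservative class.
\end{theorem}

\begin{proofqed}
By Fact~\ref{fact:word} and Lemmas~\ref{lem:chi} and~\ref{lem:merge} below.
\end{proofqed}

Let $r(d)$ be the row of $R$ at $d$. A \emph{linear equation} is a formula
\[\cst\bigl(R(v_1,z)\oplus\dots\oplus R(v_l,z)\bigr)\]
with variables $v_i\ne z$. It says $r(v_1)+\dots+r(v_l)=0$. We write it as $v_1+\dots+v_l\approx0$, and move summands freely between the two sides.

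Fix an instance $I$ of the word problem. We reserve variables $a,a',c,c',p_0,\dots,p_m$, called \emph{parameters}, and define for $1\le i\le m$ and non-empty words $\sigma$:
\begin{align*}
U(u)&:=\exists b\,b'.\ u+a\approx b+c\ \land\ u+a\approx b'+c',\\
G_i(u,v)&:=U(u)\land U(v)\land\exists w\,b\,b'.\
\begin{aligned}[t]&u+a+w+a'\approx b+p_i\\ {}\land{}\ &v+a+w+a'\approx b'+p_0,\end{aligned}\\
G_{i\sigma}(u,v)&:=\exists u'.\ G_\sigma(u,u')\land G_i(u',v).
\end{align*}
With $\mu:=R(v,y)\oplus R(v',y)\oplus R(v,y')\oplus R(v',y')$, consider the axioms
\begin{align}
&\forall u.\ U(u)\to\exists v.\,G_i(u,v),\label{ax:tot}\\
&\forall u\,v\,v'.\ G_\sigma(u,v)\land G_\tau(u,v')\to v\approx v',\label{ax:eq}\\
&\exists u\,v\,v'\,y\,y'.\ G_{\sigma_0}(u,v)\land G_{\tau_0}(u,v')\land\mu.\label{ax:neq}
\end{align}
Here $i$ ranges over the letters, and $(\sigma,\tau)$ over the pairs $(i,i)$ and the pairs $(\sigma_j,\tau_j)$ with $j\ge1$. Note that $\exists yy'.\,\mu$ says $r(v)\ne r(v')$. Let $\chi_I$ be the conjunction of the axioms, with the parameters quantified existentially.

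\begin{lemma}\label{lem:chi}
The sentence $\chi_I$ has a (finite) model iff $I$ has a (finite) countermodel.
\end{lemma}

\begin{proofqed}
Fix a model and values for the parameters. The formulas $U$ and $G_i$ depend only on the rows of their arguments. By~\eqref{ax:tot}, and by~\eqref{ax:eq} for $(i,i)$, each $G_i$ induces a function from $\{r(d)\mid U(d)\}$ to itself. The formula $G_\sigma$ induces the corresponding composite. By~\eqref{ax:eq} and~\eqref{ax:neq}, these functions generate a countermodel, which is finite if the model is.

Conversely, let $S$ be a countermodel, and adjoin a new zero $*$ to $S^1$. Let $W$ be the $\GF$-vector space with basis vectors $t_q$ for each parameter $q$, and $e_s,e'_s$ for each $s\in S^1$. Put $e_*:=e'_*:=0$. The domain $D\subseteq W$ consists of $0$ and, for $s\in S^1\cup\{*\}$ and $0\le i\le m$, the vectors
\[t_a+e_s,\qquad t_c+e_s,\qquad t_{c'}+e_s,\qquad t_{a'}+e'_s,\qquad t_{p_i}+e_s+e'_{s_is}.\]
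It is finite if $S$ is. Interpret each parameter $q$ by $t_q\in D$, and let $R(d,d')$ be the scalar product of $d$ and $d'$ in the given basis. Since $D$ contains $0$ and spans $W$, we have $d_1+\dots+d_l\approx0$ iff $d_1+\dots+d_l=0$ in $W$.

The \emph{tag} of an element of $D$ is its component in the span of the $t_q$. It is $0$ or a single $t_q$. So for $q\ne q'$, two tags add up to $t_q+t_{q'}$ only if they are $t_q$ and $t_{q'}$.

If $U(u)$ holds, the tag of $u$ thus lies in $\{t_a,t_c\}\cap\{t_a,t_{c'}\}$, so $u=t_a+e_s$ for some $s$. Each such $u$ satisfies $U$, with $b=t_c+e_s$ and $b'=t_{c'}+e_s$.

Now let $u=t_a+e_s$ and $v=t_a+e_{s'}$. In $G_i(u,v)$, the tag of $w$ must lie in $\{t_{a'},t_{p_i}\}\cap\{t_{a'},t_{p_0}\}$, so $w=t_{a'}+e'_{s''}$ for some $s''$. For such $w$, the first equation has a solution $b\in D$ iff $s''=s_is$, and the second has a solution $b'\in D$ iff $s''=s'$. Hence $G_i(u,v)$ holds iff $s'=s_is$. This gives~\eqref{ax:tot} and~\eqref{ax:eq}, and also~\eqref{ax:neq} with $u=t_a+e_1$.
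\end{proofqed}

The first step of the next proof is the merging of dependencies on disjoint variables, familiar from database theory~\cite{FMUY}.

\begin{lemma}\label{lem:merge}
One can compute a parity clause with prefix in $\exists^*\forall^*\exists^*\forall^*\exists^*$ that is equivalent to $\chi_I$.
\end{lemma}

\begin{proofqed}
After moving quantifiers outwards, each of the axioms~\eqref{ax:tot} and~\eqref{ax:eq} has the form $\forall\bar x_j\,(E_j\to\exists\bar w_j\,E'_j)$, and~\eqref{ax:neq} has the form $\exists\bar w_0\,(E'_0\land\mu)$. Here $E_j$ and $E'_j$ are conjunctions of linear equations, and we rename the bound variables apart.

In every structure and for all values of the parameters, $U(a)$ holds with $b=c$ and $b'=c'$, and $G_i(a,a)$ holds with $w=a'$, $b=p_i$, and $b'=p_0$. So every $E_j$ is satisfied by some $\bar x_j$. Let $E$ and $E'$ be the conjunctions of all $E_j$ and of all $E'_j$. Then the conjunction of the axioms is equivalent to
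\[\forall\bar x\,\exists\bar w.\ E\to E'\land\mu.\]
The axioms clearly imply this formula. To recover one of them, choose values satisfying the premises of all the others.

Let $E$ be the conjunction of the equations $\cst\alpha_i(z)$. Define $\widehat E$ as the exclusive or of all $\alpha_i(z_{i,0})\oplus\alpha_i(z_{i,1})$, where the $z_{i,j}$ form a tuple $\bar z$ of distinct fresh variables. If $E$ holds, then $\widehat E$ vanishes for all $\bar z$. Otherwise it takes both values as $\bar z$ varies. Define $\widehat{E'}$ in the same way with further fresh variables $\bar z'$. Then $E\to E'\land\mu$ is equivalent to
\[\forall\bar z'\,\exists\bar z.\ \widehat{E'}\oplus\widehat E\oplus\mu.\]
Indeed, if $E$ fails, then $\bar z$ can always be chosen to make the matrix true. If $E$ holds, the formula reduces to $\forall\bar z'.\,\widehat{E'}\oplus\mu$, which is false if $E'$ fails and has the value of $\mu$ otherwise. The five quantifier blocks are the parameters, $\bar x$, $\bar w$, $\bar z'$, and $\bar z$.
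\end{proofqed}

\section{From Custom Signatures to Arbitrary Signatures}\label{sec:sig}

\begin{definition}
The \emph{threshold} $\kappa(\Sigma)$ of a signature is
\begin{itemize}
\item $2$ if $\Sigma$ contains a relation symbol and a function symbol, both of positive arity, one of which is at least binary;
\item $3$ if $\Sigma$ contains an at least binary relation symbol and no function symbol of positive arity;
\item undefined otherwise.
\end{itemize}
We put $\kappa_=(\Sigma):=1$ if $\Sigma$ contains an at least binary function symbol or two unary ones, and $\kappa_=(\Sigma):=\kappa(\Sigma)$ otherwise. The conditions $k\ge\kappa(\Sigma)$ and $k\ge\kappa_=(\Sigma)$ count as false when the threshold is undefined.
\end{definition}

So $\kappa(\Sigma)$ is defined exactly for the signatures in the main theorem of~\cite{KL20}.

\begin{lemma}\label{lem:sig}
Let $j=\kappa(\Sigma)$ or $j=\kappa_=(\Sigma)$. There is a computable translation from $\Sigma_j$-sentences, equality-free if $j>1$, to $\Sigma$-sentences that preserves and reflects both satisfiability and finite satisfiability. It only replaces atoms by atoms in the same variables, and it introduces no equations if $j>1$.
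\end{lemma}

\begin{proofqed}
We define the symbols of $\Sigma_j$ by terms and atoms over $\Sigma$, filling surplus argument places by repeating the last argument. A model of the translation then induces a model of the original sentence on the same domain. For the converse, let $D$ be a model of the original sentence.

Let $j>1$. If $\Sigma$ has an at least binary relation symbol $P$, put $R(u,v):=P(u,v)$. For $j=2$ also put $f(u):=F(u)$, where $F$ has positive arity. Clearly $D$ is induced by a $\Sigma$-structure.

Otherwise $\Sigma$ has a unary $P$ and an at least binary $F$. Put $f(u):=F(u,u)$ and $R(u,v):=P(F(u,v))$. On $D\times\GF$, let $P$ be the second component, and
\[F((d,i),(d',i')):=(f(d),R(d,d')).\]
The projection from the induced structure onto $D$ commutes with $f$, and it preserves and reflects $R$. So the two satisfy the same equality-free sentences.

Let $j=1$. If $\Sigma$ has two unary function symbols, we rename. Otherwise it has an at least binary $F$, and we put $f(u):=F(u,F(u,u))$ and $g(u):=F(F(u,u),u)$. If $|D|\ge3$, choose a permutation $\pi$ of $D$ with no cycles of length one or two. The pairs $(d,d)$, $(d,\pi d)$, and $(\pi d,d)$ are then all distinct, and sending them under $F$ to $\pi d$, $f(d)$, and $g(d)$ induces $D$. To cover small domains as well, we restrict this last case of the lemma to one-variable sentences, which is all that we use. Such a sentence holds in $D$ iff it holds in the disjoint union of three copies of $D$, since each copy of an element satisfies the same one-variable formulas as the element itself. So we may assume $|D|\ge3$.
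\end{proofqed}

\section{Decidability Results}\label{sec:dec}

We now turn to the remaining fragments. A class has the \emph{finite model property} (FMP) if each of its satisfiable members has a finite model. Such a class is decidable, because finite satisfiability and unsatisfiability are both enumerable.

\begin{fact}[Hobby~\cite{Hob}]\label{fact:hobby}
If a sentence $\forall\bar x.\,s\ne t$ with terms $s,t$ has a model, then it has a finite model.
\end{fact}

Constants cause no difficulty here, as they can be read as unary functions applied to one fresh variable.

\begin{lemma}\label{lem:weak}
If $B$ is weak, then $\FO^k_=(\Sigma,B,Q)$ has the FMP. If $B$ is self-dual, then $\FO^k(\Sigma,B,Q)$ has the FMP.
\end{lemma}

\begin{proofqed}
Let $\mathcal U$ be the one-element structure in which all atoms are true. If all connectives preserve $1$, then every sentence holds in $\mathcal U$. If all are monotone, then by induction the value of a formula in any structure is at most its value in $\mathcal U$. If all are self-dual, then an equality-free sentence has opposite values in $\mathcal U$ and in the one-element structure with all relations false.

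If all connectives depend on at most one argument, then a sentence is equivalent to a truth constant or to a prenex sentence whose matrix is a literal. Unless the literal is a negated equation, this prenex sentence has a one-element model. For a negated equation, Skolemise and apply Fact~\ref{fact:hobby}.
\end{proofqed}

\begin{fact}\label{fact:classical}
The following classes are decidable:
\begin{enumerate}
\item equality-free sentences with only unary relation and function symbols (L\"ob and Gurevich, see~\cite[Ch.~6]{BGG});
\item equality-free prenex sentences with prefix $\exists^*\forall\exists^*$ over any signature (Gurevich, see~\cite[Ch.~6]{BGG});
\item two-variable sentences with equality over relational signatures~\cite{Mor,GKV};
\item sentences with equality, unary relation symbols, and one unary function symbol (Rabin~\cite{Rab}, see~\cite[Ch.~7]{BGG}).
\end{enumerate}
\end{fact}

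Nullary symbols may be added in all four cases. For relation symbols, try all truth values. In items 1, 2, and~4, constants become existentially quantified variables.

In item~3, guess which constants are equal, and check directly the structures in which every element is named by a constant. For the other structures, split each quantifier into its instances at the constants and a quantifier over the unnamed elements. Equations involving a constant can then be evaluated. Each way of filling some argument places of a relation symbol with constants becomes a new relation symbol on the unnamed elements. The result is a constant-free two-variable sentence.

\begin{lemma}\label{lem:poor}
If $k\ge\kappa(\Sigma)$ fails, then $\FO^k(\Sigma,B,Q)$ is decidable. If $k\ge\kappa_=(\Sigma)$ fails, then $\FO^k_=(\Sigma,B,Q)$ is decidable.
\end{lemma}

\begin{proofqed}
There are three cases for each claim: the threshold is undefined, or $k=1$, or $k=2$ and the threshold is $3$. The last case is item~3 of Fact~\ref{fact:classical}.

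Consider the first claim. If $\kappa(\Sigma)$ is undefined, then either all relation symbols are nullary, so that no terms occur, or all symbols are at most unary. Item~1 applies. If $k=1$, every quantified subformula is closed. By case distinction on these subformulas, a sentence is equivalent to a Boolean combination of sentences $\forall z.\,\chi$ with $\chi$ quantifier-free. It is thus a disjunction of $\exists^*\forall$-sentences, and item~2 applies.

For the second claim, $\Sigma$ has at most one function symbol of positive arity, and that symbol is unary. If $\kappa_=(\Sigma)$ is undefined, all relation symbols are at most unary, and item~4 applies. If $k=1$, replace each relational atom $P(\bar t(z))$ by a new unary atom $P_{\bar t}(z)$. For any two such atoms with the same $P$, possibly identical, add the axiom
\[\forall z\,z'.\ \bar t(z)=\bar t'(z')\to\bigl(P_{\bar t}(z)\leftrightarrow P_{\bar t'}(z')\bigr).\]
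These axioms say exactly that the new predicates come from a single relation $P$. So the result has models on the same domains, and it falls under item~4.
\end{proofqed}

\section{Classification by Signature, Connectives, and Variables}\label{sec:class}

We can now state the classification.

\begin{theorem}[Full Classification]\label{thm:main}
Let $\Sigma$ be a signature, $B$ a finite set of Boolean functions, $\emptyset\ne Q\subseteq\{\forall,\exists\}$, and $1\le k\le\infty$.
\begin{enumerate}
\item If $k\ge\kappa(\Sigma)$ and $B$ is neither weak nor self-dual, then $\FO^k(\Sigma,B,Q)$ is conservative. Otherwise it is decidable.
\item If $k\ge\kappa_=(\Sigma)$ and $B$ is not weak, then $\FO^k_=(\Sigma,B,Q)$ is conservative. Otherwise it is decidable.
\end{enumerate}
\end{theorem}

\begin{proofqed}
The decidable cases are Lemmas~\ref{lem:weak} and~\ref{lem:poor}. For the others, fix $\nabla\in Q$.

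In item~1, Fact~\ref{fact:post} gives $\circ\in\{\oplus,\nimp\}$ that is a composition of members of $B$. By Theorem~\ref{thm:custom} and Lemma~\ref{lem:sig}, $\FO^k(\Sigma,\{\circ\},\{\nabla\})$ is conservative. Now replace $\circ$ by its definition.

In item~2, the set $B\cup\{\top\}$ is neither weak nor self-dual. The same argument shows that $\FO^k_=(\Sigma,B\cup\{\top\},\{\nabla\})$ is conservative. When $\kappa_=(\Sigma)=1$, it applies Lemma~\ref{lem:sig} to one-variable sentences only. Finally, replace $\top$ by $\nabla z.\,z=z$.
\end{proofqed}

\begin{corollary}[Trakhtenbrot for Exclusive Or]\label{cor:xor}
Let $\Sigma$ have an at least binary relation symbol, or both a unary relation symbol and an at least binary function symbol. For either $\nabla\in\{\forall,\exists\}$, $\BPCP$ reduces to $\FSAT$ on $\FO^3(\Sigma,\{\oplus\},\{\nabla\})$. Two variables suffice iff $\Sigma$ has a function symbol of positive arity, and one variable never suffices.
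\end{corollary}

\begin{proofqed}
The set $\{\oplus\}$ is neither weak nor self-dual, so Theorem~\ref{thm:main} applies.
\end{proofqed}

\begin{theorem}[Trakhtenbrot for a Single Clause]\label{thm:clause}
For $\Sigma$ as in Corollary~\ref{cor:xor}, the parity clauses over $\Sigma$ with prefix in $\exists^*\forall^*\exists^*\forall^*\exists^*$ form a conservative class. For every other signature, the class of all parity clauses is decidable.
\end{theorem}

\begin{proofqed}
Since $\Sigma_3$ is contained in $\Sigma_2$, the first claim follows from Theorem~\ref{thm:clause3} and Lemma~\ref{lem:sig} with $j=\kappa(\Sigma)$. The second follows from Lemma~\ref{lem:poor}.
\end{proofqed}

\begin{corollary}
For $\Sigma$ as in Corollary~\ref{cor:xor}, validity is undecidable and finite validity is not enumerable on $\FO^3(\Sigma,\{\leftrightarrow\},\{\forall\})$.
\end{corollary}

\begin{proofqed}
In a sentence of $\FO^3(\Sigma,\{\oplus\},\{\exists\})$, replace $\oplus$ and $\exists$ by their duals $\leftrightarrow$ and $\forall$. The original sentence holds in a structure iff the new one fails in that structure with all relations complemented. Now use Theorem~\ref{thm:main}.
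\end{proofqed}

\section{Discussion}\label{sec:disc}

In Theorem~\ref{thm:main}, the condition on the connectives is independent of the condition on the signature and the variables, and the choice of quantifier plays no role. The reason is that the variable $z$ serves two purposes at once: it indexes the rows that store the computation, and it provides conjunction through Lemma~\ref{lem:key}.

Unlike the development of Kirst and Larchey-Wendling, ours is not mechanised, and we make no claim about constructive provability. The reductions for $\Sigma_2$ and $\Sigma_3$ are natural candidates for a mechanisation, since they start from two-counter machines and use only explicit models. The one-variable and single-clause results would also need Fact~\ref{fact:word}.

We have not determined the complexity of the decidable fragments, nor whether five quantifier blocks are needed in Theorem~\ref{thm:clause}. Over $\Sigma_3$, the number of variables in that theorem cannot be bounded, because there would be only finitely many clauses up to equivalence. A prefix classification of parity clauses, in the manner of the work on Horn and Krom formulas in~\cite{BGG}, is left for future work.

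\end{document}
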